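# Limits of Larger Domains in Distributed Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct bounded-degree Markov random fields in which, for 99% of the parameters, no estimator that reads 99% of the nodes improves by more than 1% on LAP with the 1-neighbourhood, while centralised maximum likelihood is better by an arbitrarily large factor. The size of the weights and the number of unread nodes in this example are of the best possible order.

## 1 Introduction

The parameters of a Markov random field (MRF) can be learned one clique at a time, each from the data on its own set of nodes, called a *domain*. Mizrahi, Denil and de Freitas [1] showed that the resulting LAP estimator is consistent whenever the domain satisfies their *Strong LAP Condition*. Many domains satisfy it, so one has to choose among them.

Mizrahi *et al.* describe this choice as a trade-off. Their Theorem 10 says that enlarging the domain cannot hurt asymptotically, and the largest domain gives the centralised maximum likelihood estimator. One would like to strengthen this to a guarantee that a sufficiently large domain recovers some fixed share of the lost efficiency.

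In this paper we show that no such guarantee holds, even for domains containing almost the whole graph. For any $K\ge2$ and $\varepsilon>0$ we construct Ising models in which a $1-\varepsilon$ fraction of the parameters behave as follows.

| Nodes read | Estimator | Asymptotic variance |
|---|---|---|
| the 1-neighbourhood | LAP | $K$ |
| any set of at most a $1-\varepsilon$ fraction | any (local minimax) | at least $(1-\varepsilon)K$ |
| all | maximum likelihood | $1$ |

The degree depends only on $\varepsilon$, and the weights are $O_\varepsilon(\log K)$.

The cause is relative path connectivity, the notion behind the Strong LAP Condition. That condition rules out unread paths between the two ends of the edge of interest. It allows unread paths between other nodes, and we arrange that the interactions they induce almost duplicate the statistic of that edge.

## 2 Background

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a known graph with $M$ nodes. Let $\mathcal C$ consist of its nodes and edges, and put $D=|\mathcal C|$. With $\phi_c(\mathbf x)=\prod_{v\in c}x_v$, we observe $N$ independent samples from

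$$p(\mathbf x\mid\theta)\propto\exp\Big(\sum_{c\in\mathcal C}\theta_c\phi_c(\mathbf x)\Big),\qquad \mathbf x\in\{\pm1\}^{\mathcal V}.$$

The normalised potentials of [1] multiply each edge parameter by 4, which changes no ratio of variances. The true parameter is $\theta^\circ$. Expectations, inner products and norms of functions refer to $p(\cdot\mid\theta^\circ)$ unless stated otherwise. As in [1], asymptotic statements take $N\to\infty$ with the graph fixed.

### 2.1 Centralised estimation

Consider a correctly specified exponential family with statistics $\{\phi_c:c\in\mathcal D\}$. The maximum likelihood estimate of the coefficient of $\phi_q$ has asymptotic variance equal to the $(q,q)$ entry of the inverse covariance matrix of these statistics [2]. By the Schur complement formula, this is

$$v=\Big(\min_g\|\phi_q-g\|^2\Big)^{-1},\qquad g\in\operatorname{span}\{1,\ \phi_c:c\in\mathcal D\setminus\{q\}\}.\tag{1}$$

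The influence function is $v(\phi_q-g)$ for the minimising $g$. Taking $\mathcal D=\mathcal C$ defines $v_{\rm ML}(q)$. We write $J$ for the Fisher matrix of the full model.

### 2.2 Distributed estimation

Two nodes of a domain $\mathcal A$ are *path connected* if they are joined by a path whose interior is non-empty and lies outside $\mathcal A$. These pairs form the *induced graph* $\mathcal G_{\mathcal A}$. An edge $q\subseteq\mathcal A$ satisfies the Strong LAP Condition if its ends are not path connected.

Let $\mathcal C_{\mathcal A}$ consist of the members of $\mathcal C$ inside $\mathcal A$ and all cliques of $\mathcal G_{\mathcal A}$. The marginal on $\mathcal A$ lies in the exponential family with these cliques. Under the Strong LAP Condition, its coefficient for $q$ is $\theta_q$ [1, Theorem 9]. LAP fits this family by maximum likelihood, so its variance $v_{\rm LAP}(q,\mathcal A)$ is given by (1) with $\mathcal D=\mathcal C_{\mathcal A}$. The original algorithm [3] uses the *1-neighbourhood* $\mathcal A_q$, consisting of $q$ and its neighbours.

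To cover every other use of the same data, define the *local minimax variance*

$$v^*(q,\mathcal A)=\lim_{r\downarrow0}\ \liminf_{N\to\infty}\ \inf_{\hat\theta_q}\ \sup_{|\theta-\theta^\circ|\le r}N\,\mathbb E_\theta(\hat\theta_q-\theta_q)^2 .$$

The infimum is over all functions of the samples restricted to $\mathcal A$. This includes conditional LAP and the maximiser of the exact marginal likelihood. Under the Strong LAP Condition,

$$v^*(q,\mathcal A)\le v_{\rm LAP}(q,\mathcal A).\tag{2}$$

Indeed, the LAP estimate is locally a smooth function of a bounded sample mean. After clipping it to a bounded interval, Taylor's theorem and Hoeffding's inequality show that $N$ times its mean squared error converges to (1), uniformly near $\theta^\circ$. The limit is continuous in $\theta$.

### 2.3 Efficiency and consensus

Massam and Wang [4] prove that two-hop marginal estimates have variance between those of the one-hop and centralised estimates. Meng *et al.* [5] prove monotonicity for Gaussian fields, and find in experiments that two hops nearly close the gap. In a spatio-temporal setting, Lai and Lim [6] obtain efficient block likelihood estimators under correlation decay. Liu and Ihler [7] reduce variance by combining the estimates of overlapping sub-problems. None of these results limits what a larger domain can achieve. The lower bounds of Duchi *et al.* [8] concern limited communication between machines holding different samples.

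The closest negative result we know is due to Koehler, Heckett and Risteski [9]. They show that score matching can be very inefficient when a sufficient statistic separates the modes of the distribution, and they relate pseudo-likelihood to similar mixing properties. Their lower bound concerns a particular estimator and a direction in parameter space.

## 3 Contributions of this paper

Our main result, Theorem 6, applies to every estimator, every domain of size at most $(1-\varepsilon)M$, and almost every parameter. It is matched within a factor $1-\varepsilon$ by LAP on a domain of constant size. We also show that averaging over domains does not help, and that the loss of $O(\log M)$ particular nodes already costs LAP the same factor. Theorem 9 shows that each of these orders is sharp.

From [9] we take the idea of a statistic that is nearly constant on each mode. We need linearly many such statistics. They must be mutually orthogonal, so that maximum likelihood is unaffected, yet each must be recoverable near any large unread set. A Hadamard code has both properties.

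The tools for building the code are standard. We use the linearity test [10, 11], degree reduction by expanders [12], smooth local decoding [13], and the simulation of interactions by auxiliary spins [14]. That linearly many linearity tests suffice is also known [15].

## 4 The efficiency plateau

We use three published facts.

- **Expanders** (see [16]). There are constants $d_0,h_0>0$ such that on any number of nodes there is a graph of degree at most $d_0$ in which every set $S$ of at most half the nodes has at least $h_0|S|$ outgoing edges.
- **Linearity test** [11]. If $\xi:\mathbb F_2^k\to\{\pm1\}$ violates $\xi_a\xi_b\xi_{a+b}=1$ on a fraction $\delta$ of the pairs $(a,b)$, then $\xi$ differs from some character on at most a fraction $\delta$ of the points.
- **Van Trees inequality** [17]. Let a smooth positive family on a finite space have Fisher information $j(s)$ on a compact interval. Every estimator of $s$ from $N$ samples has worst-case mean squared error at least $1/(N\sup_s j(s)+c)$, where $c$ depends only on the interval.

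Fix $\varepsilon\in(0,1)$ and $K\ge2$, and set

$$\tau=(1-1/K)^{1/4},\qquad \eta=\frac{\varepsilon}{100K}.$$

Let $T=2^h\ge8$ be a constant, chosen later in terms of $\varepsilon$ alone. Let $w=4^k$, where $k\ge2h$ is arbitrarily large.

### 4.1 A code as an Ising model

Put $Y=\mathbb F_2^h\times\mathbb F_2^h$, let $W=W_1\oplus W_2$ with $W_1,W_2$ copies of $\mathbb F_2^k$, and let $\Lambda=Y\oplus W$. In $Y$ take the three subspaces

$$L_1=\{(\alpha,0)\},\qquad L_2=\{(0,\alpha)\},\qquad L_3=\{(\alpha,\alpha)\},$$

with union $L$. Let $P_i=L_i\oplus W$, $P=P_1\cup P_2\cup P_3$ and $\Sigma=P\cup Y$. Then $|P_i|=Tw$, $|P|=(3T-2)w$, and any two of the $P_i$ span $\Lambda$.

Take a variable $\xi_a\in\{\pm1\}$ for each $a\in\Sigma$. The *test* $(a,b)$ requires $\xi_a\xi_b\xi_{a+b}=1$. We use $3T+2$ groups of $w$ tests:

- the three groups $W_1\times W_1$, $W_2\times W_2$ and $W_1\times W_2$;
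- the group $Y\times Y$, with each pair repeated $w/T^4$ times;
- the group $\{e\}\times W$, for each $e\in L$.

Give each test $(a,b)$ three nodes of its own, called *copies*, with *labels* $a$, $b$ and $a+b$. There are $m=3(3T+2)w$ copies. We write $\ell(v)$ for the label of $v$.

We impose two kinds of *check*. The three copies of a test should have product 1. On the copies sharing a label we place an expander, and the ends of each of its edges should agree. Let $H(\mathbf x)$ count the violated checks. Every character $\chi$ of $\Lambda$ gives a *codeword* $x_v=\chi(\ell(v))$, on which $H=0$.

**Proposition 1.** *There is $\kappa$, depending only on $T$, such that the Hamming distance $\operatorname{dist}(\mathbf x)$ to the nearest codeword is at most $\kappa H(\mathbf x)$.*

*Proof.* Let $\xi_a$ be a majority value among the copies labelled $a$. By expansion, at most $H/h_0$ copies disagree with their majority. Each copy belongs to one test, so $\xi$ violates at most $\delta w$ tests, where $\delta=(1+1/h_0)H/w$.

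The linearity test gives characters of $W_1$, $W_2$ and $Y$, each differing from $\xi$ on a fraction at most $\delta$. Let $\chi$ be their product, a character of $\Lambda$. The fraction of points where $\xi\ne\chi$ is then at most

- $3\delta$ on $W$, by the tests $W_1\times W_2$;
- $T^2\delta$ on each singleton $\{e\}\subset Y$, since $|Y|=T^2$;
- $(T^2+4)\delta$ on $e+W$ for $e\in L$, by the tests $\{e\}\times W$.

Within a group, each of the three labels is uniformly distributed on one of $W_1$, $W_2$, $Y$, $W$, $\{e\}$, $e+W$. Hence $\operatorname{dist}(\mathbf x)\le H/h_0+m(T^2+4)\delta$. Since $m/w$ depends only on $T$, the claim follows. ∎

Give the copies the law $\mu(\mathbf x)\propto e^{-\beta H(\mathbf x)}$, where

$$\beta=\kappa\Big(1+\log\frac{m}{\eta w}\Big)=O_\varepsilon(\log K).$$

Let $\chi^*$ be the character of the nearest codeword, with ties broken by a fixed rule.

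**Definition 2.** A copy $v$ is *reliable* if $\mu\big(x_v\ne\chi^*(\ell(v))\big)\le\eta$.

**Proposition 3.** *At most $w$ copies are unreliable. Moreover, $\mu$ is the marginal of an Ising model with one auxiliary node per test, degree at most $d_0+3$, and parameters $O(\beta)$. Each auxiliary node is adjacent only to the three copies of its test.*

*Proof.* The normalising constant of $\mu$ is at least the number of codewords. By Proposition 1, $e^{\operatorname{dist}-\beta H}\le e^{(1-\beta/\kappa)\operatorname{dist}}$. Bound the right side by the sum of the corresponding terms over all codewords, and sum over $\mathbf x$. This gives

$$\mathbb E_\mu e^{\operatorname{dist}}\le\big(1+e^{1-\beta/\kappa}\big)^m.$$

By Jensen's inequality, $\mathbb E_\mu\operatorname{dist}\le me^{1-\beta/\kappa}=\eta w$, which proves the first claim.

An equality check is a coupling $\beta/2$. For a test with spins $x_1,x_2,x_3$, add an auxiliary spin $t$ and the term $\omega t(x_1+x_2+x_3-1)$. Summing over $t$ contributes $\log\cosh\big(\omega(x_1+x_2+x_3-1)\big)$ to the log density, up to a constant. The coefficient of $x_1x_2x_3$ in this function is

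$$\tfrac18\big(4\log\cosh2\omega-\log\cosh4\omega\big).$$

It vanishes at $\omega=0$ and is at least $(\omega-\log2)/2$, so it equals $\beta/2$ for some $\omega\in[0,\beta+\log2]$. The linear and quadratic coefficients have size at most $4\omega$. We cancel them with fields and couplings on the three copies, adding couplings that fall on the same edge. ∎

### 4.2 Probes and spare nodes

For each $a\in P$ choose one copy labelled $a$ and call it the *port* $x_a$. We attach two further layers to the ports.

**Probes.** For $a\in P_1\cup P_2$ add a node $y_a$ with label $a$, joined to $x_a$ with coupling $\operatorname{artanh}\tau\le\frac12\log(8K)$. Define $\sigma(p_1,p_2)=(p_2,p_1+p_2)$ on $W$. Both $\sigma$ and $p\mapsto p+\sigma p$ are linear bijections. For distinct non-zero $\alpha,\alpha'\in\mathbb F_2^h$ and non-zero $p\in W$, add the *probe edge*

$$q=\{y_{(\alpha,0)+p},\ y_{(0,\alpha')+\sigma p}\},\qquad \ell(q)=(\alpha,\alpha')+p+\sigma p.$$

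There are $(T-1)(T-2)(w-1)$ probe edges, and each probe meets fewer than $T$ of them. Their labels are distinct and lie outside $\Sigma$.

**Spare nodes.** For each $a\in P$ add a set $Z_a$ of $\lceil14/\varepsilon\rceil$ new nodes, and let $Z$ be their union. Put $\zeta=\varepsilon/24$. On $Z$ place a connected graph in which any two disjoint sets of at least $\zeta|Z|$ nodes are joined by an edge. A bounded power of an expander will do, since such a set reaches more than half of $Z$ in $O(\log(1/\zeta))$ steps. Its degree depends only on $\varepsilon$. Join $x_a$ to every node of $Z_a$ and to all their neighbours in $Z$.

All parameters not yet specified are zero. This defines $\mathcal G$ and $\theta^\circ$. The copies still have law $\mu$. Given the copies and auxiliary spins, the probes are independent with means $\tau x_a$. The spare spins are uniform and independent of each other and of everything else.

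Let $Q$ be the set of probe edges whose two ports are reliable. By Proposition 3, this discards at most $Tw$ probe edges. The number of parameters outside $Q$ is therefore at most $C_\varepsilon Tw$, where $C_\varepsilon$ does not depend on $T$. We now fix $T$ so large that $|Q|\ge(1-\varepsilon)D$. All degrees are then bounded in terms of $\varepsilon$.

There are at most $6|P|$ non-spare nodes. We use only the weaker bound $7|P|\le\varepsilon|Z|/2$, leaving room for an addition in Section 5.

**Proposition 4.** *Let $q\in Q$ and $|\mathcal A|\le(1-\varepsilon)M$. There are a connected set $S\subseteq Z\setminus\mathcal A$ and three distinct reliable ports $x_a,x_b,x_c$, each adjacent to $S$, with $a+b+c=\ell(q)$.*

*Proof.* At least $\varepsilon|Z|/2\ge3\zeta|Z|$ spare nodes lie outside $\mathcal A$. Some component $S$ of $Z\setminus\mathcal A$ has at least $\zeta|Z|$ nodes. Otherwise a union of components would have size between $\zeta|Z|$ and $2\zeta|Z|$, and it would have no edge to the rest of $Z\setminus\mathcal A$, contrary to the choice of graph.

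If $x_a$ is not adjacent to $S$, then $Z_a$ is disjoint from $S$ and has no edge to it. So fewer than $\zeta|P|\le Tw/8$ ports are non-adjacent to $S$. At most $w\le Tw/8$ ports are unreliable.

Draw $(a,b,c)$ uniformly from the solutions of $a+b+c=\ell(q)$ in $P_1\times P_2\times P_3$. Any two of these subspaces span $\Lambda$, so each coordinate is uniform on its own subspace. With probability at least $1/4$, all three ports are reliable and adjacent to $S$. They are distinct, since otherwise $\ell(q)\in P$. ∎

### 4.3 Efficiency and the size of the domain

For $q\in Q$, write $y,y'$ for its probes and $x,x'$ for their ports, and put

$$\psi_q=yy'-\tau^2xx'=\phi_q-\mathbb E[\phi_q\mid\mathbf x_{\mathcal V\setminus q}].$$

Then $\langle\phi_q,\psi_q\rangle=\|\psi_q\|^2=1-\tau^4=1/K$. If $f$ is a $\pm1$-valued function of the copies with $\Pr(f\ne xx')\le25\eta$, then

$$\|\phi_q-\tau^2f\|^2=1+\tau^4-2\tau^4\,\mathbb E[xx'f]\le1-\tau^4+100\eta=\frac{1+\varepsilon}{K}.\tag{3}$$

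**Proposition 5.** *Let $q\in Q$. Row $q$ of $J$ is the $q$-th unit vector. If $\mathcal A\supseteq\mathcal A_q$, then $\psi_q$ is orthogonal to the constants and to every $\phi_c$ with $c\in\mathcal C_{\mathcal A}\setminus\{q\}$.*

*Proof.* Define the label of a monomial in copies and probes as the sum of the labels of its factors. For every character $\chi$, the joint law of these spins is invariant under multiplying each spin $v$ by $\chi(\ell(v))$. Hence monomials with different labels are orthogonal. In particular, $\phi_q$ has mean 0 and variance 1.

Let $c\in\mathcal C\setminus\{q\}$. There are four cases.

- If $c$ contains a spare node, then $\mathbb E[\phi_q\phi_c]=0$ by independence.
- If $c$ contains an auxiliary node, average over that spin. The result is a function of the three copies of a test, and every monomial in these has its label in $\Sigma$.
- If $c$ is another probe edge, its label differs from $\ell(q)$.
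- Otherwise $c$ is a copy, a probe, an edge between equal labels, or an edge within a test. Its label is then in $\Sigma$.

Since $\ell(q)\notin\Sigma$, the first claim follows.

Now let $\mathcal A\supseteq\mathcal A_q$. By its definition, $\psi_q$ is orthogonal to every function that involves neither $y$ nor $y'$. These two nodes are isolated in $\mathcal G_{\mathcal A}$. So the remaining statistics are $y$, $y'$, $yx$, $y'x'$ and the other probe edges at $y$ or $y'$. None has label $\ell(q)$, whereas both monomials in $\psi_q$ do. ∎

**Theorem 6 (Efficiency plateau).** *For every $\varepsilon\in(0,1)$ there are $\Delta$ and $C$ with the following property. For every $K\ge2$ there are arbitrarily large Ising models, with degree at most $\Delta$ and $\max_c|\theta^\circ_c|\le C\log K$, having a set $Q$ of at least $(1-\varepsilon)D$ edges such that every $q\in Q$ satisfies:*

1. *$v_{\rm ML}(q)=1$;*
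2. *$v_{\rm LAP}(q,\mathcal A)\le K$ for all $\mathcal A\supseteq\mathcal A_q$, with equality for $\mathcal A=\mathcal A_q$;*
3. *$v^*(q,\mathcal A)\ge(1-\varepsilon)K$ for all $\mathcal A$ with $|\mathcal A|\le(1-\varepsilon)M$.*

*In particular, $v_{\rm LAP}(q,\mathcal A)\ge(1-\varepsilon)K$ on every domain of that size satisfying the Strong LAP Condition for $q$.*

*Proof.* We use the model above. Part 1 is immediate from Proposition 5.

For part 2, let $g$ be admissible in (1). Proposition 5 gives $\langle\phi_q-g,\psi_q\rangle=1/K$, so $\|\phi_q-g\|^2\ge1/K$ by Cauchy–Schwarz. When $\mathcal A=\mathcal A_q$, the ports $x,x'$ are path connected through $Z$. Then $g=\tau^2xx'$ is admissible and gives equality.

For part 3, take $S$ and $x_a,x_b,x_c$ from Proposition 4, and let $f=x_ax_bx_c$. We have $f=xx'$ whenever all five ports agree with $\chi^*$. This fails with probability at most $5\eta$, so (3) applies. We now find a direction in parameter space that moves $\theta_q$ and whose score, after summing over unread nodes, is $\phi_q-\tau^2f$ up to centring.

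Attach the three ports as leaves to a spanning tree of $S$. The resulting tree contains a node $z\in S$ and three paths from $z$ to the ports that meet only at $z$. Let $O\subseteq S$ be the spare nodes on these paths. For $\rho>0$, obtain $\theta^\rho$ from $\theta^\circ$ by giving each edge of a path of length $l$ the coupling $\operatorname{artanh}\big((\tanh\rho)^{1/l}\big)$. Then $\theta^\rho\to\theta^\circ$ as $\rho\downarrow0$.

Summing over the interior of a path leaves the coupling $\rho$ between $z$ and the port. All other parameters touching $O$ vanish. Therefore

$$\mathbb E_{\theta^\rho}[x_z\mid\mathbf x_{\mathcal V\setminus O}]=\tanh\big(\rho(x_a+x_b+x_c)\big)=\gamma_1(x_a+x_b+x_c)+\gamma_3f,$$

where $\gamma_1=(\tanh3\rho+\tanh\rho)/4$ and $\gamma_3=(\tanh3\rho-3\tanh\rho)/4<0$. Define $u\in\mathbb R^{\mathcal C}$ by

$$u\cdot\phi=\phi_q-\frac{\tau^2}{\gamma_3}\big(x_z-\gamma_1(x_a+x_b+x_c)\big).$$

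This direction changes $\theta_q$ and four fields. It satisfies

$$\mathbb E_{\theta^\rho}[u\cdot\phi\mid\mathbf x_{\mathcal V\setminus O}]=\phi_q-\tau^2f.$$

On the line $\theta^\rho+su$, the parameter of $q$ equals $s$. Let $j(s)$ be the Fisher information for $s$ in the marginal on $\mathcal A$. Since $\mathcal A\subseteq\mathcal V\setminus O$, the tower property and Jensen's inequality give

$$j(0)=\operatorname{Var}_{\theta^\rho}\big(\mathbb E_{\theta^\rho}[u\cdot\phi\mid\mathbf x_{\mathcal A}]\big)\le\mathbb E_{\theta^\rho}(\phi_q-\tau^2f)^2.$$

Fix $r>0$. For all small $\rho$, a short segment of the line around $\theta^\rho$ lies within distance $r$ of $\theta^\circ$. Apply the van Trees inequality on this segment, let $N\to\infty$, and then shrink the segment. Since $j$ is continuous,

$$\liminf_{N\to\infty}\ \inf_{\hat\theta_q}\ \sup_{|\theta-\theta^\circ|\le r}N\,\mathbb E_\theta(\hat\theta_q-\theta_q)^2\ \ge\ \frac1{\mathbb E_{\theta^\rho}(\phi_q-\tau^2f)^2}.$$

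By (3), the limit of the right side as $\rho\downarrow0$ is at least $K/(1+\varepsilon)\ge(1-\varepsilon)K$. This proves part 3. The last assertion follows from (2). ∎

In part 3 the least favourable parameter near $\theta^\circ$ depends on $q$ and $\mathcal A$. The statements about LAP and maximum likelihood hold at the single point $\theta^\circ$, for all $q$ and $\mathcal A$ at once. By continuity they persist, up to arbitrarily small error, at nearby points with no zero couplings.

### 4.4 Connection to conditional and consensus estimators

Conditional LAP at the single node $y$ is a logistic regression on $1$, $x$ and the neighbouring probes. These features have distinct labels, so its Fisher matrix is $(1-\tau^2)I$. Its variance is thus $(1+\tau^2)K<2K$. Even this estimator is within a factor of about two of anything achievable from $(1-\varepsilon)M$ nodes.

Averaging several LAP estimates, as in [7], does not escape the bound, even if their domains together cover the graph.

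**Corollary 7.** *Let $q\in Q$, and let $\mathcal A^1,\dots,\mathcal A^I\supseteq\mathcal A_q$ each have at most $(1-\varepsilon)M$ nodes. Every convex combination of their LAP estimates of $\theta_q$ has asymptotic variance at least $(1-\varepsilon)^2K$.*

*Proof.* The $i$-th influence function is $v_i(\phi_q-g_i)$, with $v_i\ge(1-\varepsilon)K$. By Proposition 5, its inner product with $\psi_q$ is $v_i/K\ge1-\varepsilon$. The same bound holds for a convex combination. Now apply Cauchy–Schwarz with $\|\psi_q\|^2=1/K$. ∎

The loss also appears in the fitted distribution. If $\hat\theta$ is asymptotically normal with covariance $V$, the limiting law of $N\,\mathrm{KL}(p_{\theta^\circ}\|p_{\hat\theta})$ has mean $\operatorname{tr}(JV)/2$. For maximum likelihood this is $D/2$. By Proposition 5, $J$ is block diagonal with an identity block on $Q$. So the mean is at least $(1-\varepsilon)^2KD/2$ when each edge is estimated by LAP on at most $(1-\varepsilon)M$ nodes.

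## 5 The number of unread nodes

Theorem 6 lets the learner choose which nodes to leave unread. If that choice is imposed, for instance by sensor failure, far fewer nodes cause the same loss for LAP.

**Theorem 8.** *The models in Theorem 6 can be chosen to contain a set $U$ of $O(\log M)$ nodes such that, for every $q\in Q$, the domain $\mathcal V\setminus U$ contains $\mathcal A_q$ and*

$$v_{\rm LAP}(q,\mathcal V\setminus U)\ge(1-\varepsilon)K.$$

*Proof.* A non-trivial character of $\Lambda$ is non-trivial on $P_1$ or $P_2$. It therefore equals $-1$ on at least $Tw/2-w\ge3Tw/8$ reliable ports, which is at least one eighth of them. Sample a set $R$ of $r=\lceil800\log|\Lambda|\rceil$ reliable ports without replacement. By Hoeffding's inequality, a given non-trivial character equals $-1$ on fewer than $r/10$ of them with probability at most $e^{-r/800}$. By a union bound, we can fix $R$ so that distinct codewords differ on at least $r/10$ of its ports.

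Add a path $U$ of $r$ new nodes and match it to $R$, with all new parameters zero. The new spins are independent and uniform, like the spare spins. They fit within the counts of Section 4.2, so the proofs above are unchanged.

Let $\hat\chi$ be the character that best agrees with $\mathbf x_R$. It equals $\chi^*$ unless at least $r/20$ ports of $R$ disagree with $\chi^*$. By Markov's inequality, this has probability at most $20\eta$. Hence $f=\hat\chi(\ell(q))$ equals $xx'$ except with probability $22\eta$.

The set $R$ is a clique of the induced graph of $\mathcal V\setminus U$ and is disjoint from $q$. So $\tau^2f$ is admissible in (1), and (3) completes the proof. ∎

### 5.1 Sharpness

**Theorem 9.** *Consider any Ising model with degree at most $\Delta$ and $\max_c|\theta^\circ_c|\le\lambda$, and put $\Gamma=e^{(4\Delta+2)\lambda}$. For a domain $\mathcal A$, let $\mathcal E_{\mathcal A}$ be the set of edges $q$ with $\mathcal A_q\subseteq\mathcal A$. Every $q\in\mathcal E_{\mathcal A}$ has $v_{\rm ML}(q)\ge1$ and $v_{\rm LAP}(q,\mathcal A)\le\Gamma$, and*

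$$\sum_{q\in\mathcal E_{\mathcal A}}\big(v_{\rm LAP}(q,\mathcal A)-v_{\rm ML}(q)\big)_+\le\Delta^2\,\Gamma\,|\mathcal C_{\mathcal A}\setminus\mathcal C|.$$

*Proof.* Taking $g=0$ in (1) gives $v_{\rm ML}(q)\ge1$. For $q\in\mathcal E_{\mathcal A}$ let

$$\nu_q=\frac{\phi_q}{4\,p(\mathbf x_q\mid\mathbf x_{\mathcal V\setminus q})}.$$

At most $2\Delta+1$ parameters touch $q$, so the conditional probability is at least $1/(4\Gamma)$. Hence $\|\nu_q\|^2\le\Gamma$.

Summing over $\mathbf x_q$ shows that $\langle\nu_q,\phi_q\rangle=1$, and that $\nu_q$ is orthogonal to any function that omits one end of $q$. In particular, it is orthogonal to the constants and to all other statistics of $\mathcal C_{\mathcal A}$. The projections of the $\nu_q$ onto the span of the centred statistics thus belong to the dual basis, whose Gram matrix is the inverse covariance matrix. If $V$ is the $\mathcal E_{\mathcal A}$ block of that inverse, then

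$$V\preceq\big(\langle\nu_q,\nu_{q'}\rangle\big)_{q,q'\in\mathcal E_{\mathcal A}}.$$

This gives $v_{\rm LAP}(q,\mathcal A)=V_{qq}\le\Gamma$. Since $\nu_{q'}$ depends only on $\mathcal A_{q'}$, the entry $\langle\nu_q,\nu_{q'}\rangle$ vanishes unless $q\subseteq\mathcal A_{q'}$. Each row has at most $\Delta^2$ non-zero entries, so $\|V\|_{\rm op}\le\Delta^2\Gamma$.

Define $V^0$ in the same way as $V$, using only the statistics of $\mathcal C_{\mathcal A}\cap\mathcal C$. By (1), $V^0_{qq}\le v_{\rm ML}(q)$. By block inversion, $V-V^0$ is positive semidefinite with rank at most $|\mathcal C_{\mathcal A}\setminus\mathcal C|$. Its operator norm is at most that of $V$. Bounding its trace by rank times norm gives the result. ∎

It follows that, with $U=\mathcal V\setminus\mathcal A$, LAP is within a factor $1+\varepsilon$ of maximum likelihood on all but

$$\Delta(\Delta+1)|U|+\Delta^2\Gamma\,|\mathcal C_{\mathcal A}\setminus\mathcal C|/\varepsilon$$

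edges. Our examples are therefore sharp in three respects.

- **Weights.** A gap of $K$ forces $\lambda\ge(\log K)/(4\Delta+2)$. At fixed degree, weights of order $\log K$ are necessary.
- **Nodes omitted by the learner.** A greedy choice gives sets $U$ of any size up to $M/(1+\Delta^2)$ whose nodes are at mutual distance at least three. For these, $|\mathcal C_{\mathcal A}\setminus\mathcal C|\le2^\Delta|U|$. So with degree and weights fixed, the $\varepsilon M$ unread nodes in Theorem 6 cannot be replaced by $o(M)$.
- **Nodes omitted by an adversary.** If $|U|\le(\log_2M)/(2\Delta)$, then $|\mathcal C_{\mathcal A}\setminus\mathcal C|\le2^{\Delta|U|}\le\sqrt M$, and only $O(\sqrt M)$ edges are affected. So the order $\log M$ in Theorem 8 is optimal.

## 6 Conclusion

The monotonicity of efficiency in the domain cannot be turned into a general guarantee of progress. In bounded-degree models, the best achievable variance can stay essentially constant from the 1-neighbourhood up to almost the whole graph, and then fall by a factor exponential in the weights.

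Our examples use expanders and strong couplings, and their degree grows as $\varepsilon$ decreases. We have not determined the best dependence of the degree on $\varepsilon$, or the sample size at which the plateau first appears.
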